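# The number of views in r-local unlabeled sensing of Gaussian signals with an arbitrary sensing matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**—In r-local unlabeled sensing, linear measurements of $m$ signals (views) are shuffled by one unknown permutation that acts inside known blocks of at most $r$ rows. We consider an arbitrary known sensing matrix with $n$ rows, a standard Gaussian signal, and Gaussian noise of known positive variance. We give a formula for the least number of views from which the permutation can be recovered, modulo the symmetries of the model. The formula holds for every matrix, up to a factor polynomial in $r$, $\log n$, and the logarithm of the condition number of the measurement covariance. For $r\le3$, a polynomial-time algorithm attains this number up to such a factor. For fixed $r\ge4$, the same algorithm loses at most a further factor $O(n)$. If learning parity with noise is hard, the exponent of $n$ in this worst-case loss is optimal, already for $r=4$.

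**Index Terms**—unlabeled sensing, r-local, fixed design, instance optimality, statistical-computational gap

## I. INTRODUCTION

Multi-view unlabeled sensing concerns observations
$$Y=P^*BX^*+W,\tag{1}$$
where $B\in\mathbb R^{n\times d}$ is known, $X^*\in\mathbb R^{d\times m}$ is unknown, and $W$ has independent $\mathcal N(0,\sigma^2)$ entries. In the r-local model [1], [2], the rows are divided into $s$ known blocks of size at most $r$, and the unknown permutation $P^*$ preserves each block. Once $P^*$ is found, estimating $X^*$ is ordinary regression.

Uniqueness for generic $B$ was established in [3]. Statistical limits for Gaussian $B$ are studied in [4], [5], and efficient estimators for random $B$ with a limited number of shuffled rows in [6], [7]. In applications, however, $B$ is given and may be highly structured. Abbasi, Tasissa and Aeron [1] also consider a *fixed* $B$ and a *random* signal. They sum the rows of each block to form a *collapsed* linear system, bound the error of its minimum-norm solution, and start alternating minimization from it. This leaves open, for a given $B$, how many views determine $P^*$ and whether an efficient algorithm can work with that many.

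For general $B$, least squares over permutations is NP-hard [4]. Levsort [8] treats noiseless data under rank and leverage-score conditions. The closest results are [9] and [10], both for unrestricted permutations. Liu and Scaglione [9] match covariance eigenvectors. Their guarantees need a spectral gap and are aimed at $m\gg n^3$. Han, Rigollet and Stepaniants [10] find the minimax Frobenius rate for aligning covariance matrices, using estimators that are not known to run in polynomial time. Neither work determines the sample complexity of an individual matrix.

### A. Contributions

Throughout, $B$ is arbitrary, $\sigma>0$ is known, and $X^*$ has independent $\mathcal N(0,1)$ entries, independent of $W$. The columns of $Y$ are then independent $\mathcal N(0,P^*\Sigma P^{*\top})$ vectors, where
$$\Sigma=BB^\top+\sigma^2I .$$
Let $\kappa\le1+\|B\|^2/\sigma^2$ be the condition number of $\Sigma$. Let $G$ be the group of block-preserving permutation matrices, and let $\Gamma=\{g\in G:g\Sigma g^\top=\Sigma\}$. Only the coset $P^*\Gamma$ is identifiable, so we say that $\widehat P$ *recovers* $P^*$ if $\widehat P\in P^*\Gamma$. We assume $\Gamma\ne G$. Let $m^*$ be the least $m$ for which some estimator recovers each $P^*\in G$ with probability at least $0.9$.

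We extend the collapsing operation of [1] to subgroups. For $H\le G$ and a matrix $Q$, put
$$Q^H=\frac1{|H|}\sum_{h\in H}hQh^\top .$$
The matrix $\Sigma^G$ retains only the covariance of the block sums and one residual variance per block. Let $\mathcal H$ be the family of groups $H$ with $\Gamma\subsetneq H$ that have the form $\{g\in G:gQg^\top=Q\}$ for some matrix $Q$. Define
$$D(H)=\frac12\log\frac{\det\Sigma^H}{\det\Sigma},\qquad \ell(H)=\log[H:\Gamma],\qquad \Lambda=\max_{H\in\mathcal H}\frac{\ell(H)}{D(H)}.\tag{2}$$
Finally, let $L=\log(en)$ and $F=C_0r^{14}L^3\log(e\kappa)$, where $C_0$ is a large absolute constant. We prove three results.

1. **Statistical limit (Theorem 1).** For every $B$ and $r$, we have $0.4\Lambda\le m^*\le\lceil F\max(L^3,\Lambda)\rceil$.
2. **Efficient recovery (Theorem 2).** For $r\le3$, one polynomial-time algorithm succeeds on every $B$ from $F\max(L^3,45m^*)$ views. For any fixed $r$, it succeeds from $F\max(L^3,5nr\,m^*)$ views.
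3. **A gap at $r=4$ (Theorem 3).** If learning parity with noise is hard, there is a family of instances with $r=4$, $\kappa\le4$ and $m^*=O(\log n)$ that no polynomial-time algorithm solves from $n^{1-\eta}$ views, for any fixed $\eta>0$.

The main step shows that any subgroup $H$ that is not an information-theoretic obstruction can be replaced by a smaller one. After whitening by $\Sigma^H$, the divergence $D(H)$ is bounded by a sum of squares over pairs of blocks, at a cost only logarithmic in $\kappa$. A rough global estimate then reveals one local fact about $P^*$ exactly.

Several ideas come from elsewhere. Chains of subgroups are the classical tool for graph isomorphism with bounded color classes [11], [12]. The distinction between classes of size three and four appears in [13], [14], and the parity gadget of [14] was used for hardness of robust isomorphism in [15]. Controlling a semidefinite estimator by a Grothendieck inequality follows [16]; see [17] for algorithmic uses of the noncommutative version. Our reduction turns bits into Gaussian samples in the manner of [18].

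### B. Applications

Linked linear regression under blocking [1] has the form (1), with $B$ determined by the records and $m$ equal to the number of responses. The results apply when the coefficients are modeled as Gaussian. A known covariance for the columns of $X^*$ can be absorbed into $B$. Every positive definite matrix can be written as $BB^\top+\sigma^2I$, so the results also cover r-local covariance alignment against any known nonsingular reference.

### C. Notation and definitions

$\|\cdot\|$ is the operator norm, and a *contraction* has norm at most one. Logarithms are natural. $C,c$ denote positive absolute constants. We identify $h\in G$ with a permutation of $[n]$, so that $(hQh^\top)_{h(a)h(a')}=Q_{aa'}$. It acts coordinatewise on ordered pairs of indices.

Let $\mathcal A(H)$ be the real linear span of $H$. It is an algebra of block-diagonal matrices, closed under transposition. The efficient algorithm is governed by a linear analogue of (2):
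$$\nu(H)=\dim\operatorname{span}\{h(\Sigma-\Sigma^H):h\in H\},\qquad \Lambda_{\rm lin}=\max_{H\in\mathcal H}\frac{\nu(H)}{D(H)}.\tag{3}$$
For Algorithm 1 we count real arithmetic operations, with eigendecomposition, elementary functions and Gaussian sampling as primitives.

## II. ALGORITHM

The algorithm maintains a coset $\widehat PH$ that should contain $P^*$, and shrinks $H$ in every round. It has two modes. In the *exhaustive* mode we set $k(H)=\ell(H)$, and in the *convex* mode $k(H)=\nu(H)$.

### A. Whitening by the collapsed covariance

For $H\in\mathcal H$, define
$$R=(\Sigma^H)^{-1/2}\Sigma(\Sigma^H)^{-1/2},\quad S=\frac{I+R}2,\quad M=S^{1/2},\quad A=\log S,\quad V=\|M-I\|_F^2.\tag{4}$$
The matrix $\Sigma^H$ commutes with $H$. Hence $R^H=S^H=I$ and $\operatorname{tr}R=\operatorname{tr}S=n$. The spectrum of $S$ lies in $[1/2,n]$, so $\|A\|\le L$. An element of $H$ commutes with $M$, or with $A$, exactly when it belongs to $\Gamma$.

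If $y\sim\mathcal N(0,h\Sigma h^\top)$ with $h\in H$, and $\xi\sim\mathcal N(0,I)$ is independent, then
$$z=\big((\Sigma^H)^{-1/2}y+\xi\big)/\sqrt2\ \sim\ \mathcal N(0,hSh^\top).\tag{5}$$

### B. The estimate from one batch

Let $\widehat S=b^{-1}\sum_{j=1}^bz_jz_j^\top$ for a batch of $b$ such vectors. We compute
$$\widehat\Phi\in\operatorname*{argmax}_{\Phi\in\mathcal K}\ \langle\Phi(A),\widehat S\rangle,\tag{6}$$
allowing an error $\delta V$ in the objective, where $\delta=1/(60r^6)$. In the exhaustive mode, $\mathcal K$ consists of the maps $Q\mapsto hQh^\top$ with $h\in H$. In the convex mode, it consists of all maps
$$\Phi(Q)=\sum_jT_jQT_j^\top,\qquad T_j\in\mathcal A(H),\qquad \sum_jT_jT_j^\top=\sum_jT_j^\top T_j=I.\tag{7}$$
The second class contains the first.

Each orbit $O$ of $H$ on $[n]\times[n]$ lies in a product of two blocks, so $|O|\le r^2$. Call $O$ *informative* if $M$ is not constant on it. For such an orbit, let $\gamma_O$ be the length of a largest gap between consecutive values of $M$ on $O$, and let $\theta_O$ be the midpoint of that gap. Define
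$$E_O=\{(a,a')\in O:M_{aa'}>\theta_O\},\qquad \widehat E_O=\{(a,a')\in O:\widehat\Phi(M)_{aa'}>\theta_O\}.\tag{8}$$
We will show that $\widehat E_O=hE_O$ with probability at least $0.9$ for some orbit. Since $S$ is known, a reliable orbit can be found by simulation.

**Algorithm 1: Subgroup refinement**

**Input:** $B$, $\sigma$, $Y$, the blocks, and the mode.

1. Set $H\leftarrow G$ and $\widehat P\leftarrow I$. Form $q=\lceil250L\rceil$ disjoint batches of $b=\lfloor m/q\rfloor$ columns of $Y$.
2. **While** $\Sigma^H\ne\Sigma$ and $mD(H)\ge Fk(H)$:
   - (a) Repeat $q$ times: draw $h$ uniformly from $H$, simulate $b$ samples from $\mathcal N(0,hSh^\top)$, and compute (8). Choose the informative orbit $O$ for which $\widehat E_O=hE_O$ most often.
   - (b) For each batch of data, draw $g$ uniformly from $\widehat PH$. Apply (5) to $g^\top y$ for each column $y$ of the batch, compute (8), and cast the vote $g\widehat E_O$.
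   - (c) Replace $\widehat P$ by an element of $\widehat PH$ that maps $E_O$ to the most frequent vote, if there is one.
   - (d) Set $H\leftarrow\{h\in H:hE_O=E_O\}$.
3. **Return** $\widehat P$, $H$ and $\widehat X=B^\dagger\widehat P^\top Y$.

## III. RECOVERY ANALYSIS

### A. One round

Fix $H\in\mathcal H$. The first lemma shows that $M$ retains the information measured by $D(H)$.

**Lemma 1.** *We have $D(H)\le28\log(e\kappa)V$ and $V\le2\|M-M^H\|_F^2$.*

*Proof of Lemma 1.* The eigenvalues $\lambda$ of $R$ are at least $1/\kappa$, because $\|\Sigma^H\|\le\|\Sigma\|$. Since $\operatorname{tr}R=n$,
$$2D(H)=\sum_\lambda(\lambda-1-\log\lambda).$$
Each $\lambda$ contributes to $V$ the amount
$$v(\lambda)=\Big(\sqrt{(1+\lambda)/2}-1\Big)^2\ge\frac{(\lambda-1)^2}{4(\lambda+3)}.$$
If $\lambda\ge1/2$, then $\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda\le28v(\lambda)$. If $\lambda<1/2$, then $\lambda-1-\log\lambda\le\log\kappa$ and $v(\lambda)\ge1/56$. This proves the first claim.

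Averaging $(hMh^\top-M^H)^2\succeq0$ over $H$ gives $(M^H)^2\preceq S^H=I$. Thus $0\preceq M^H\preceq I$, and $\|M^H\|_F^2\le\operatorname{tr}M^H=\operatorname{tr}M$. Averaging is an orthogonal projection, so
$$\|M-M^H\|_F^2=n-\|M^H\|_F^2\ge n-\operatorname{tr}M=V/2.\qquad\square$$

The next lemma explains why we fit $\log S$ but read off $S^{1/2}$. Its constant does not depend on the spectrum of $S$.

**Lemma 2.** *Every map (7) satisfies $\|\Phi(M)-M\|_F^2\le\langle A-\Phi(A),S\rangle$.*

*Proof of Lemma 2.* Let $S$ have eigenvalues $\mu_a$ and orthonormal eigenvectors $e_a$. By (7), the matrix $p_{aa'}=\sum_j(e_a^\top T_je_{a'})^2$ is doubly stochastic. Using $-\log x\ge2-2\sqrt x$,
$$\langle A-\Phi(A),S\rangle=\sum_{a,a'}p_{aa'}\mu_a\log\frac{\mu_a}{\mu_{a'}}\ge2\sum_{a,a'}p_{aa'}\big(\mu_a-\sqrt{\mu_a\mu_{a'}}\big)=2\|M\|_F^2-2\langle\Phi(M),M\rangle.$$
Evaluating $\Phi(M)$ in its own eigenbasis shows in the same way that its eigenvalues are a doubly stochastic image of those of $M$. Hence $\|\Phi(M)\|_F\le\|M\|_F$, and the claim follows. $\square$

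**Lemma 3.** *Let $\widehat S$ be formed from $b$ independent $\mathcal N(0,S)$ vectors, and put $\beta(T,T')=\langle TAT'^\top,\widehat S-S\rangle$. Let $\mathcal F$ be a fixed set of at most $e^k$ pairs of block-diagonal contractions, where $k\ge1/2$. Then*
$$\mathbb E\max_{\mathcal F}|\beta|\le C\left(L\sqrt{\frac{kV}b}+\frac{Lk}b+\frac{rL^{5/2}V}{\sqrt b}\right).\tag{9}$$

*Proof of Lemma 3.* The large eigenvalues of $S$ need separate treatment. Write $S=S_0+S_1$, where $S_1$ is the positive part of $S-2I$. For $\mu\ge1/2$ we have $\mu-2\le2(\sqrt\mu-1)^2$ and $(\log\mu)^2\le8(\sqrt\mu-1)^2$. Therefore
$$0\preceq S_0\preceq2I,\qquad \operatorname{tr}S_1\le2V,\qquad \|A\|_F^2\le8V.$$
Write the samples as $w_j+u_j$, with independent $w_j\sim\mathcal N(0,S_0)$ and $u_j\sim\mathcal N(0,S_1)$. With $Q=TAT'^\top$,
$$\beta(T,T')=\frac1b\sum_j\big(w_j^\top Qw_j-\langle Q,S_0\rangle\big)+\frac1b\sum_jw_j^\top(Q+Q^\top)u_j+\frac1b\sum_j\big(u_j^\top Qu_j-\langle Q,S_1\rangle\big).$$

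We have $\|Q\|_F^2\le8V$ and $\|Q\|\le L$. By (15) and a union bound, the expected maximum of the absolute value of the first term is at most $C(\sqrt{kV/b}+Lk/b)$.

Given the $u_j$, the second term is centered Gaussian with variance at most $8L^2b^{-2}\sum_j\|u_j\|_2^2$. It contributes at most $CL\sqrt{kV/b}$.

We bound the third term over all block-diagonal contractions at once. Write a sample $u\sim\mathcal N(0,S_1)$ as $u_a=\tau_a\zeta_a$, where $\tau_a^2=(S_1)_{aa}$. Each $\zeta_a$ is standard normal, or zero if $\tau_a=0$. The $\zeta_a$ need not be independent.

Index a vector $t$ by the pairs $(a,a')$ lying in a common block, and set $t_{(a,a')}=\tau_aT_{aa'}$. Define $t'$ from $T'$ likewise. The rows of a contraction have norm at most one, so $\|t\|_2^2,\|t'\|_2^2\le2V$. Let $J$ have entries $J_{a',(a,a')}=\zeta_a$ and zeros elsewhere. Then $T^\top u=Jt$, and
$$u^\top Qu=t^\top Zt',\qquad Z=J^\top AJ.$$
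The matrix $Z$ does not depend on $T,T'$. The rows of $J$ have disjoint supports, so $\|Z\|\le Lr\max_a\zeta_a^2$ and $\mathbb E\|Z\|^2\le Cr^2L^4$. Also $Z$ is symmetric, of size at most $n^2$. For independent copies $Z_j$, symmetrization and (16) give
$$\mathbb E\Big\|\frac1b\sum_j(Z_j-\mathbb EZ)\Big\|\le\frac{CrL^{5/2}}{\sqrt b}.$$
Multiplying by $\|t\|_2\|t'\|_2\le2V$ gives the last term of (9). $\square$

**Lemma 4.** *Suppose that, for a sufficiently large absolute constant $C$,*
$$b\ge Cr^{12}\big(r^2L^5+L^2k(H)/V\big).\tag{10}$$
*In either mode, if the batch is drawn from $\mathcal N(0,hSh^\top)$ with $h\in H$, then*
$$\mathbb E\|\widehat\Phi(M)-hMh^\top\|_F^2\le V/(20r^6).$$

*Proof of Lemma 4.* Both classes $\mathcal K$ are preserved by $\Phi\mapsto h^\top\Phi(\cdot)h$, so we may take $h=I$. Put $\Omega=\sup_{\Phi\in\mathcal K}|\langle\Phi(A),\widehat S-S\rangle|$. The identity map is feasible in (6). By Lemma 2,
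$$\|\widehat\Phi(M)-M\|_F^2\le\langle A-\widehat\Phi(A),S\rangle\le\delta V+2\Omega.$$
It suffices to show $\mathbb E\Omega\le\delta V$.

In the exhaustive mode, $gAg^\top$ depends only on the coset $g\Gamma$. Lemma 3 applies with $k=\ell(H)$, and (10) gives the required bound.

In the convex mode, let $\|\beta\|$ be the supremum of $|\beta(T,T')|$ over contractions in $\mathcal A=\mathcal A(H)$. Extend $\beta$ complex-bilinearly to the $C^*$-algebra $\mathcal A+i\mathcal A$. The real and imaginary parts of a contraction are contractions, so the extension has norm at most $4\|\beta\|$. For a map (7), inequality (17) and Cauchy–Schwarz give $|\sum_j\beta(T_j,T_j)|\le8\|\beta\|$. Thus $\Omega\le8\|\beta\|$.

The form $\beta$ vanishes if either argument lies in $\mathcal A_0=\{T\in\mathcal A:TA=0\}$. Now
$$\operatorname{range}A=\operatorname{range}(R-I)=(\Sigma^H)^{-1/2}\operatorname{range}(\Sigma-\Sigma^H),$$
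and $\mathcal A$ commutes with $\Sigma^H$. Hence $TA=0$ if and only if $T(\Sigma-\Sigma^H)=0$. The normed quotient $\mathcal A/\mathcal A_0$ therefore has dimension $\nu(H)$.

The unit ball of this quotient has a $1/4$-net of at most $9^{\nu(H)}$ points, each represented by a contraction in $\mathcal A$. By bilinearity, $\|\beta\|$ is at most twice the maximum of $|\beta|$ over pairs of these representatives. Lemma 3 with $k=\nu(H)\log81$ and (10) finish the proof. $\square$

**Lemma 5.** *Assume (10). Let $h$ be uniform on $H$, and draw the batch from $\mathcal N(0,hSh^\top)$. Then some informative orbit satisfies $\Pr[\widehat E_O=hE_O]\ge0.9$.*

*Proof of Lemma 5.* On an orbit $O$, the matrix $M^H$ equals the mean of $M$. Let $w_O$ be the sum of the squared entries of $M-M^H$ on $O$. It is zero unless $O$ is informative, and $\sum_Ow_O\ge V/2>0$ by Lemma 1.

The values of $M$ on an informative orbit lie in an interval of length at most $r^2\gamma_O$. Hence $w_O\le r^6\gamma_O^2/4$. If $\widehat E_O\ne hE_O$, then some entry of $\widehat\Phi(M)-hMh^\top$ on $O$ has square at least $\gamma_O^2/4\ge w_O/r^6$. By Lemma 4,
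$$\sum_Ow_O\Pr[\widehat E_O\ne hE_O]\le\frac V{20}\le\frac1{10}\sum_Ow_O.\qquad\square$$

### B. The statistical limit

**Lemma 6.** *Let $m\ge FL^3$. In either mode, the output of Algorithm 1 satisfies $P^*\in\widehat PH$ with probability at least $1-1/(10n)$. Moreover, either $H=\Gamma$, or $H\in\mathcal H$ and $mD(H)<Fk(H)$.*

*Proof of Lemma 6.* The group $\Gamma$ preserves $M$ and $O$, so it survives step (d). After sets $E_1,\dots,E_j$ have been selected, $H$ is the stabilizer in $G$ of the matrix $\sum_{i\le j}2^i\mathbf 1_{E_i}$. Thus $H\in\mathcal H\cup\{\Gamma\}$ throughout, and $\Sigma^H=\Sigma$ exactly when $H=\Gamma$.

The set $E_O$ is a nonempty proper subset of an orbit, so each round strictly shrinks $H$. There are at most $\log_2|G|\le n^2$ rounds, and the last assertion is the stopping rule. In each round, the inequalities $m\ge FL^3$ and $mD(H)\ge Fk(H)$, together with Lemma 1, imply (10) if $C_0$ is large enough.

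The data are reused in every round, which we handle by a coupling. Consider an ideal run in which step (b) draws $g$ from the true coset $P^*H$. The sequence of groups and orbits depends only on the simulations, so it is independent of $Y$. In the ideal run, $h=g^\top P^*$ is uniform on $H$ and independent of $Y$. By (5), each batch has exactly the law in Lemma 5. Its vote equals $P^*E_O$ precisely when $\widehat E_O=hE_O$. Given the simulations, the $q$ votes of one round are independent.

By Hoeffding's inequality, step (a) estimates the success probabilities of all orbits to within $0.1$, except with probability $2n^2e^{-0.02q}$. The selected orbit then has success probability at least $0.7$. A majority of the votes equal $P^*E_O$, except with probability $e^{-0.08q}$. Summing over the rounds, all ideal majorities are correct except with probability $3n^4e^{-0.02q}\le1/(10n)$.

Finally, if $\widehat PH=P^*H$ before a round and the majority is correct, then steps (c) and (d) preserve this equality. The actual run can therefore be coupled to agree with the ideal run until the first incorrect majority. $\square$

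**Lemma 7.** *Let $H\in\mathcal H$, and let $P^*$ be uniform on a fixed left coset of $H$. The mutual information between $P^*\Gamma$ and $Y$ is at most $mD(H)$.*

*Proof of Lemma 7.* After relabeling the rows, the coset is $H$. Mutual information is at most the average Kullback–Leibler divergence to any fixed reference law. Take $m$ independent $\mathcal N(0,\Sigma^H)$ columns as the reference. For each $h\in H$, the divergence per column is $\frac12(\operatorname{tr}R-n-\log\det R)=D(H)$. $\square$

**Theorem 1.** *In the Gaussian model of Section I-A, for every $B$, $\sigma>0$ and $r$,*
$$\max(1,\,0.4\Lambda)\le m^*\le\big\lceil F\max(L^3,\Lambda)\big\rceil.\tag{11}$$

*Proof of Theorem 1.* Suppose $m\ge F\max(L^3,\Lambda)$. Then no $H\in\mathcal H$ satisfies $mD(H)<F\ell(H)$. By Lemma 6, the exhaustive mode ends at $H=\Gamma$ and recovers $P^*$ with probability at least $0.9$.

For the lower bound, $m^*\ge1$ because $\Gamma\ne G$. Fix $H\in\mathcal H$ and let $P^*$ be uniform on $H$. The binary entropy of $0.1$ is less than $0.33$, and $\ell(H)\ge\log2$. Fano's inequality and Lemma 7 give
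$$m^*D(H)\ge0.9\,\ell(H)-0.33\ge0.4\,\ell(H).\qquad\square$$

### C. Recovery in polynomial time

The convex mode pays for the dimension $\nu(H)$ in place of the entropy $\ell(H)$. For $r\le3$, this costs only a constant.

**Lemma 8.** *Every $H\in\mathcal H$ satisfies $\nu(H)\le2nr\,\ell(H)$. If $r\le3$, then $\nu(H)\le18\,\ell(H)$.*

*Proof of Lemma 8.* The first claim follows from $\dim\mathcal A(H)\le nr$ and $\ell(H)\ge\log2$.

Let $r\le3$. Call a group $H\le G$ *split* if the blocks can be partitioned into clusters so that $H=\prod_\alpha H_\alpha$, where $H_\alpha$ moves only rows of cluster $\alpha$ and acts faithfully on each block of that cluster. In particular, $|H_\alpha|\le6$. The group $G$ is split, with one block per cluster.

We claim that the stabilizer of a matrix $Q$ in a split group is split, with the same or a coarser partition. Impose the conditions $h_iQ_{ij}h_j^\top=Q_{ij}$ for one pair of blocks $(i,j)$ at a time. If both blocks lie in one cluster, its group is replaced by a subgroup, which still acts faithfully.

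Otherwise the blocks lie in distinct clusters $\alpha,\alpha'$, and the condition defines a subgroup $U\le H_\alpha\times H_{\alpha'}$. Let $U_1,U_2$ be its projections. They have normal subgroups $N_1=\{h:(h,I)\in U\}$ and $N_2=\{h:(I,h)\in U\}$. If $N_1=U_1$ or $N_2=U_2$, then $U=U_1\times U_2$ and we keep both clusters.

Suppose instead that both inclusions are proper. The only subgroup of the symmetric group $S_3$ with a nontrivial proper normal subgroup is $S_3$ itself, and that normal subgroup is $A_3$. So if $N_1$ were nontrivial, it would cycle the three rows of block $i$. All rows of $Q_{ij}$ would then be equal, giving $N_1=H_\alpha$, a contradiction. Thus $N_1$ is trivial, and likewise $N_2$. It follows that $U$ acts faithfully on every block of $\alpha\cup\alpha'$, and we merge the two clusters. This proves the claim.

Consequently each $H\in\mathcal H$ is split. So is $\Gamma$, the stabilizer of $\Sigma$ in $H$, and its clusters are unions of clusters of $H$. Call a cluster $\alpha$ of $H$ *active* if $H_\alpha\not\subseteq\Gamma$, and let $t\ge1$ be the number of active clusters.

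Suppose a cluster of $\Gamma$ contains $j\ge1$ active clusters. It contributes a factor of at least $2$ to $[H:\Gamma]$. The factor is also at least $2^{j-1}$, because by faithfulness its group embeds in any one of the $H_\alpha$ that it covers. Since $\max(1,j-1)\ge j/2$,
$$\ell(H)\ge\tfrac t2\log2.\tag{12}$$

Put $\Delta=\Sigma-\Sigma^H$. For an inactive cluster $\alpha$, let $\Pi=I-|H_\alpha|^{-1}\sum_{h\in H_\alpha}h$. This projection is supported on cluster $\alpha$ and commutes with $H$ and $\Sigma$. The matrix $\Pi\Sigma=\Pi\Sigma\Pi$ is supported on that cluster and commutes with $H_\alpha$, hence with all of $H$. Therefore $\Pi\Sigma=\Pi\Sigma^H$. For $h\in H_\alpha$ we obtain $(h-I)\Delta=(h-I)\Pi\Delta=0$.

A general element $h=\prod_\alpha h_\alpha$ satisfies $h=I+\sum_\alpha(h_\alpha-I)$. Each active cluster thus adds at most five dimensions to the span in (3), and $\nu(H)\le1+5t\le6t$. Now apply (12). $\square$

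**Theorem 2.** *In the Gaussian model of Section I-A, the convex mode of Algorithm 1 runs in time $(r!)^{O(1)}\operatorname{poly}(n,d,m)$. It recovers $P^*$ with probability at least $1-1/(10n)$ whenever $m\ge F\max(L^3,\Lambda_{\rm lin})$. Moreover,*
$$\Lambda_{\rm lin}\le45\,m^*\quad\text{if }r\le3,\qquad\qquad \Lambda_{\rm lin}\le5nr\,m^*\quad\text{for every }r.\tag{13}$$

*Proof of Theorem 2.* Recovery follows from Lemma 6, and (13) from Lemma 8 and Theorem 1. It remains to bound the running time.

Store $H$ by a strong generating set of polynomial size [12]. This gives uniform sampling, the orbits on pairs, and hence $\Sigma^H$. The set $E_O$ has at most $(r!)^2$ images under $H$. Enumerating them carries out step (c), and Schreier's lemma gives generators for step (d). Closing $\operatorname{span}\{I\}$ under multiplication by the generators yields $\mathcal A(H)$, and hence $\nu(H)$.

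Let $(U_i)$ be a Frobenius-orthonormal basis of $\mathcal A(H)$. The maps (7) are exactly the maps $Q\mapsto\sum_{i,j}Z_{ij}U_iQU_j^\top$ with
$$Z\succeq0,\qquad \sum_{i,j}Z_{ij}U_iU_j^\top=\sum_{i,j}Z_{ij}U_i^\top U_j=I.$$
Thus (6) is a semidefinite program of size at most $nr$. Its feasible set is bounded, since $\operatorname{tr}Z=n$. The map $Q\mapsto Q^H$ is a feasible point with $Z\succeq I/r$, by Schur orthogonality. Finally, Lemma 1 and the loop condition give $\delta V\ge c/m$. The required accuracy is therefore reached in polynomial time. $\square$

The algorithm has a guarantee even when $m<m^*$, as happens when two rows of a block are nearly equal. Let $\operatorname{Ent}(m')$ be the conditional entropy of $P^*\Gamma$ given $m'$ views, for $P^*$ uniform on $G$.

**Corollary 1.** *Let $r\le3$ and $m\ge FL^3$. The coset $\widehat PH$ returned by the convex mode contains $P^*$ with probability at least $1-1/(10n)$, and*
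$$\log[H:\Gamma]\le2\operatorname{Ent}\big(\lfloor m/(36F)\rfloor\big).$$

*Proof of Corollary 1.* The first claim is Lemma 6. Fix any possible output $H\ne\Gamma$, and let $m'=\lfloor m/(36F)\rfloor$. Lemmas 6 and 8 give $m'D(H)\le\ell(H)/2$. Revealing $P^*H$ can only decrease conditional entropy, so Lemma 7 gives $\operatorname{Ent}(m')\ge\ell(H)-m'D(H)\ge\ell(H)/2$. $\square$

### D. Blocks of size four

In learning parity with noise (LPN) [19], a secret $t\in\mathbb F_2^K$ is drawn uniformly. One observes $N$ independent samples $(a_e,c_e)$. The vector $a_e\in\mathbb F_2^K$ is uniform, and $c_e$ equals $\chi_e=(-1)^{a_e\cdot t}$ with probability $3/4$ and $-\chi_e$ otherwise.

**LPN assumption.** For every fixed integer $p$, no randomized polynomial-time algorithm finds $t$ from $N=K^p$ samples with probability at least $1/2$ for all large $K$.

**Theorem 3.** *Assume LPN. There is an absolute constant $C$ with the following property. Consider the instances with blocks of size four, $\sigma=1$, $\kappa\le4$ and $m^*\le C\log n$. For each fixed $\eta\in(0,1)$, no randomized polynomial-time algorithm recovers every $P^*$ with probability at least $0.9$ from $\lfloor n^{1-\eta}\rfloor$ views on all sufficiently large such instances.*

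*Proof of Theorem 3.* Take an LPN instance with $N=K^{\lceil3/\eta\rceil}$ samples. Set $n=4NK$, $\varepsilon=\sqrt{K/N}$ and $m=\lfloor n^{1-\eta}\rfloor$. Then
$$\varepsilon\le1/K,\qquad m\varepsilon^2\le4K^2N^{-\eta}\le4/K.\tag{14}$$
Except with probability $2^Ke^{-N/8}=o(1)$, each nonzero $t'$ has $a_e\cdot t'=1$ for at least $N/4$ indices $e$. Fix vectors $a_e$ with this property.

*The matrix.* Index the rows of a block by $\mathbb F_2^2$, and work in the orthonormal basis $f_u(v)=(-1)^{u\cdot v}/2$. Every permutation of $\mathbb F_2^2$ is affine. It therefore fixes $f_{00}$ and permutes $f_{10},f_{01},f_{11}$ up to sign. The permutations that fix each of these up to sign are the four translations. They produce exactly the sign triples with product one.

Create a block for each pair $(e,j)\in[N]\times[K]$. Let $a_e^j$ be $a_e$ with all coordinates after the $j$th set to zero. Give the four basis vectors of block $(e,j)$ the *labels*
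$$0,\qquad a_e^{j-1},\qquad a_e^j-a_e^{j-1},\qquad a_e^j.$$
For each label, join all basis vectors that carry it into a path. Let $\Sigma_0$ be the adjacency matrix of these paths plus $\operatorname{diag}(5,6,7,8)$ in every block. Its spectrum lies in $[3,10]$.

For $t'\in\mathbb F_2^K$, let $g_{t'}\in G$ multiply each basis vector with label $a$ by $(-1)^{a\cdot t'}$. These elements preserve $\Sigma_0$, and they form its whole stabilizer. Indeed, preserving the diagonal forces a translation in every block. Preserving the paths forces equal signs on equal labels. The product relation then determines every sign, by induction on $j$, from the signs of the labels that are unit vectors.

Let $u_e,v_e$ be the first and last basis vectors of block $(e,K)$. Their labels are $0$ and $a_e$. Define
$$\Sigma=\Sigma_0+\varepsilon\sum_e(u_ev_e^\top+v_eu_e^\top),\qquad B=(\Sigma-I)^{1/2},\qquad\sigma=1.$$
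For $K\ge10$ we have $\kappa\le4$ and $\|\Sigma\|\le11$. For the secret $t$,
$$g_t\Sigma g_t^\top=\Sigma_0+\varepsilon\sum_e\chi_e(u_ev_e^\top+v_eu_e^\top).$$

*Few views suffice statistically.* Every $P^*\in G$ is a signed permutation in our basis. With $C\log n$ views, the sample covariance is entrywise within $0.3$ of $P^*\Sigma P^{*\top}$ with probability at least $0.99$. Rounding to integers then gives $P^*\Sigma_0P^{*\top}$. This leaves the $2^K$ candidates $P^*g_{t'}$.

The covariances of two such candidates have squared Frobenius distance at least $(N/4)\,8\varepsilon^2=2K$. By (19), maximum likelihood among them errs with probability at most $2^Ke^{-cCK\log n}$, which is below $0.01$ for large $C$. Hence $m^*\le C\log n$.

*Simulating the views.* Let $p_\pm$ be the density of $m$ independent pairs $(\omega_j,\omega'_j)$ of jointly Gaussian standard normals with correlation $\pm\varepsilon$. Put $\bar p=(p_++p_-)/2$ and
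$$\vartheta=\frac{p_+-p_-}{p_++p_-}=\tanh\Big(\frac{\varepsilon}{1-\varepsilon^2}\sum_j\omega_j\omega'_j\Big).$$
By (14) and (15), the event $|\vartheta|>1/2$ has probability at most $2e^{-cK}$ under either density, for large $K$. Let $\psi$ be $2\vartheta$ clipped to $[-1,1]$.

For each $e$, draw an array from $\bar p$. Keep it with probability $(1+c_e\psi)/2$, and otherwise negate all its second coordinates. Negation preserves $\bar p$ and reverses the sign of $\psi$. The output therefore has density $\bar p(1+c_e\psi)$ given $c_e$.

Since $\mathbb Ec_e=\chi_e/2$, averaging over the LPN noise gives the density $\bar p(1+\chi_e\psi/2)$. This equals $p_{\chi_e}$ wherever $|\vartheta|\le1/2$. Given $t$ and the $a_e$, the $N$ arrays $(\omega_{ej},\omega'_{ej})_j$ are thus within total variation $2Ne^{-cK}=o(1)$ of $\prod_ep_{\chi_e}$.

Independently draw $y_1^0,\dots,y_m^0$ from the centered Gaussian law with the positive definite covariance $\Sigma_0-\sum_e(u_eu_e^\top+v_ev_e^\top)$. Output
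$$y_j=y_j^0+\sum_e(\omega_{ej}u_e+\omega'_{ej}v_e),\qquad j\in[m].$$
Up to total variation $o(1)$, these are $m$ views with $P^*=g_t$. All covariances involved are well conditioned, so polynomially many bits of precision suffice.

An algorithm as in the statement would return $g_t\Sigma g_t^\top$ with probability $0.9-o(1)$. This reveals every $\chi_e$, and Gaussian elimination then finds $t$. That contradicts the LPN assumption. $\square$

*Remark.* Blocks of size four are allowed whenever $r\ge4$. On the instances above, Theorem 2 succeeds with $n\log^{O(1)}n$ views. Under LPN, the exponent of $n$ in its worst-case loss is therefore optimal. The constructed $B$ is square, and appending zero rows in new blocks gives any larger fixed ratio $n/d$.

## IV. RESULTS FOR SPECIFIC MODELS

**Blocks of size two.** Suppose all blocks have two rows and $\Gamma=\{I\}$. Describe an unshuffled view by $s+1$ variables: the vector of all block sums, and the $s$ within-block differences. The group $G$ flips the signs of the differences.

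Members of $\mathcal H$ correspond to partitions $\mathcal P$ of these variables into at least two parts. Signs are constant on each part and positive on the part containing the sums. Then $D(H)$ is the divergence $D_{\mathcal P}$ of the joint law from the product of its marginals on the parts, and
$$\Lambda=\log2\,\Big/\min_{|\mathcal P|\ge2}\frac{D_{\mathcal P}}{|\mathcal P|-1}.$$
The denominator is the shared information of the variables, which arises in secret key agreement [20]. Wang and Hu [21] recently showed that it also governs a different problem, the matching of several correlated Gaussian databases.

**A checkable condition for every $r$.** Let block $i$ have at least two rows, and let $j\ne i$. Define $g_{ij}$ as the least absolute difference between two entries of $\Sigma_{ij}$ that lie in different rows. Put
$$\rho=\min_i\sum_{j\ne i}g_{ij}^2/\|\Sigma\|^2 .$$
The next bound shows that weak correlations with many blocks add up.

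**Corollary 2.** *If $\rho>0$, then $\Gamma=\{I\}$ and $\Lambda_{\rm lin}\le16r^2/\rho$.*

*Proof of Corollary 2.* Suppose a subgroup $H\le G$ moves rows in $t\ge1$ blocks. If it moves a row of block $i$, then for each $j\ne i$ some orbit contains entries from two different rows of $\Sigma_{ij}$. These contribute at least $g_{ij}^2/2$ to $\|\Sigma-\Sigma^H\|_F^2$. Thus $\|\Sigma-\Sigma^H\|_F^2\ge t\rho\|\Sigma\|^2/2>0$, which shows that $\Gamma$ is trivial.

Apply (18) with $Q_1=\Sigma$ and $Q_2=\Sigma^H$. The linear term vanishes, so $D(H)\ge t\rho/8$. Also $\nu(H)\le\dim\mathcal A(H)\le1+tr^2\le2tr^2$. $\square$

For fixed $r$, every deterministic $B$ with $\rho$ bounded below and $\kappa\le n^{O(1)}$ is therefore solved in polynomial time from $O(\log^6n)$ views. The collapsed system of [1] need not have full column rank.

## V. CONCLUSION

For Gaussian signals, collapsing the covariance over subgroups determines the number of views needed by every sensing matrix, up to a factor polynomial in $r$, $\log n$ and $\log\kappa$. This number is attained efficiently, up to such a factor, for $r\le3$. Under LPN, it cannot always be attained efficiently for $r\ge4$.

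The powers of $r$ and $\log n$ have not been optimized, and the bounds are most informative when $r$ is constant or polylogarithmic. The simulation step requires the signal distribution to be known. Removing that requirement remains open, as does the corresponding question for k-sparse permutations.

## VI. APPENDIX

**Hanson–Wright inequality [22].** *Let $w_1,\dots,w_b$ be independent $\mathcal N(0,S_0)$ vectors with $\|S_0\|\le2$. For any matrix $Q$ and $x>0$, with probability at least $1-2e^{-x}$,*
$$\Big|\frac1b\sum_jw_j^\top Qw_j-\langle Q,S_0\rangle\Big|\le C\Big(\|Q\|_F\sqrt{x/b}+\|Q\|\,x/b\Big).\tag{15}$$

**Matrix Khintchine inequality [23, Ch. 4].** *For fixed symmetric $p\times p$ matrices $Z_j$ and independent uniform signs $\epsilon_j$,*
$$\mathbb E\Big\|\sum_j\epsilon_jZ_j\Big\|\le\sqrt{2\log(2p)}\,\Big\|\sum_jZ_j^2\Big\|^{1/2}.\tag{16}$$

**Noncommutative Grothendieck inequality [24].** *For a bounded bilinear form $\beta$ on a $C^*$-algebra, there are states $\varphi_1,\dots,\varphi_4$ such that, for all $x,y$,*
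$$|\beta(x,y)|\le\|\beta\|\big(\varphi_1(x^*x)+\varphi_2(xx^*)\big)^{1/2}\big(\varphi_3(y^*y)+\varphi_4(yy^*)\big)^{1/2}.\tag{17}$$

**Strong concavity of the log-determinant.** *If $0\prec Q_1,Q_2\preceq aI$, then*
$$\log\det Q_1\le\log\det Q_2+\langle Q_2^{-1},Q_1-Q_2\rangle-\frac{\|Q_1-Q_2\|_F^2}{2a^2}.\tag{18}$$
This holds because the second derivative at $Q$ in a symmetric direction $\Delta$ is $-\|Q^{-1/2}\Delta Q^{-1/2}\|_F^2$.

Apply (18) twice at the midpoint of $Q_1$ and $Q_2$, and use the Bhattacharyya bound. The probability that $m$ samples from $\mathcal N(0,Q_1)$ are at least as likely under $\mathcal N(0,Q_2)$ is then at most
$$\left(\frac{\sqrt{\det Q_1\det Q_2}}{\det((Q_1+Q_2)/2)}\right)^{m/2}\le\exp\Big(-\frac{m\|Q_1-Q_2\|_F^2}{16a^2}\Big).\tag{19}$$
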